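# A converse to control variates: from stable Monte-Carlo integration with independent nodes to $L_2$-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Used as a control variate, an $L_2$-approximation of $f$ with error $v$ gives an estimator of $\mathbb E(f(Y))$ with error $v/\sqrt M$. We prove a converse. Let the law of $Y$ be atomless, and consider any estimator, linear or not, based on $M$ independent nodes whose average law is that of $Y$. Assume it is stable at $f$: its error on every function $h$ is at most $(v+L\|h-f\|)/\sqrt M$. If it is unbiased, a sequential algorithm using it as a black box, with $2M$ evaluations per step, brings the squared $L_2$-error down to $(1+\delta)v^2$ at a geometric rate. If it is biased, and $v$ and a bound on $\|f\|$ are known, the same holds outside an event of probability $O(1/M)$ per step.

For every bounded class of functions, stable unbiased integration and stable approximation from i.i.d. nodes therefore have the same regularly decreasing rates, up to the factor $M^{-1/2}$. We also obtain a minimax version for bounded noisy outputs, and the exact order of stable integration with independent nodes in Sobolev spaces of mixed smoothness.

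*Keywords:* Control variates, Monte-Carlo integration, Sequential approximation, Hoeffding decomposition, Lower bounds

*2020 MSC:* 65C05, 65D30, 62G08

## 1. Introduction

### 1.1. The problem

Let $Y$ be a random variable in $\mathbb R^d$ with known law $\mu$, and let $f\in L_2(\mu)$. Gobet and Surana [6] compute $\mathbb E(f(Y))$ in two stages. Their algorithm SALT first produces an approximation $\hat f$. Averaging $f-\hat f$ over $M$ new simulations and adding $\int\hat f\,d\mu$ then gives the mean square error
$$\frac1M\,\mathbb E\|f-\hat f\|^2 \tag{1.1}$$
at most. Thus a whole function is computed in order to obtain one number. Could a better treatment of the same simulations reach the integral without this detour? We show that it cannot, under two hypotheses, for each function and each law separately.

It costs nothing to allow noisy outputs. Let $Z$ be a square integrable random variable defined jointly with $Y$, the main case being $Z=f(Y)$. An *estimator with $M$ nodes* consists of probability densities $\rho_1,\dots,\rho_M$ with respect to $\mu$ and a Borel map $Q:(\mathbb R^d\times\mathbb R)^M\to\mathbb R$. Applied to $Z$, it returns $Q(X_1,\dots,X_M)$. Here the $X_i=(Y_i,Z_i)$ are independent, $Y_i$ has density $\rho_i$, and $Z_i$ given $Y_i$ is distributed as $Z$ given $Y$. Auxiliary randomness can be averaged out without changing the bias or increasing the error. Unless otherwise stated, we assume

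**(H1)** $\bar\rho:=\frac1M\sum_{i=1}^M\rho_i\equiv1$.

This covers i.i.d. and stratified sampling. The *normalized error* is
$$e_Q(Z):=\sqrt M\,\Big(\mathbb E\big[(Q(X_1,\dots,X_M)-\mathbb EZ)^2\big]\Big)^{1/2}.$$
A *perturbation* of $Z$ is a square integrable function $Z'$ of $(Y,Z,U)$, where $U$ is uniform on $[0,1]$ and independent of $(Y,Z)$. We call $Q$ *unbiased* if its mean is $\mathbb EZ'$ when applied to any perturbation $Z'$. For $v\ge0$ and $L\ge1$, we call it *$(v,L)$-stable at $Z$* if

**(H2)** $e_Q(Z')\le v+L\|Z'-Z\|$ for every perturbation $Z'$.

When $Z=f(Y)$ and $\mu$ is atomless, both properties need only be checked for $Z'=h(Y)$ (Lemma A.1). In that case (H2) is mild for a rule that is linear in the outputs. If $e_Q(h)\le L\|h\|$ for all $h$, which is the guarantee of plain Monte-Carlo up to the factor $L$, then (H2) holds at every $f$ with $v=e_Q(f)$.

Our main result turns $Q$ into an approximation algorithm. If $Q$ is unbiased and satisfies (H1) and (H2), then $n$ steps, using $2nM$ evaluations in total, give a function $f_n$ with
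$$\mathbb E\big[(f_n(Y)-Z)^2\big]\le(1+\delta)v^2+\Big(1-\frac{\delta^3}{3000L^2}\Big)^n\|Z\|^2. \tag{1.2}$$
The algorithm depends only on $Q$, $L$ and $\delta\in(0,1]$. No basis, smoothness or function class is involved. Biased estimators satisfy a similar bound outside a small event.

### 1.2. Literature background and applications

The passage from approximation to integration is classical. Besides [6], it underlies the multilevel method of Krieg [10], control functionals [13] and least squares with many control variates [14]. See [11, 17] for surveys on approximation from random samples.

The optimality of such methods is usually established one class at a time, by comparison with a separately proved lower bound in the manner of Bakhvalov [1]; see for instance [2, 3]. No converse can hold for arbitrary nodes. On spaces of mixed smoothness, the randomized Frolov rule [18] is more accurate than (1.1) allows, as noted in [10, Section 4]. We show that no stable estimator with independent nodes achieves this gain (Section 3.2).

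With noisy outputs, our problem is semi-supervised estimation of a mean [19]. Robins and Ritov [15] showed, in a related model, that the efficiency bound cannot be attained uniformly without structure on the regression function. Mou, Wainwright and Bartlett [12] gave finite-sample lower bounds under a fat-shattering condition.

The closest predecessor in spirit is Klaassen [9], who proved that asymptotically linear estimation in a semiparametric model requires consistent estimation of the influence function. That result is qualitative and concerns the scale $M^{-1/2}$. Inequality (1.2) holds at finite $M$ and for arbitrarily small $v$. To our knowledge, it is the first general quantitative converse to (1.1).

Several ingredients are borrowed. The iteration, in which the noise of each correction is proportional to the current error, follows SALT. We use the decomposition of Hoeffding [8] and the projection of Hájek [7]. The damping of interactions by averaging over subsamples is familiar from U-statistics and bagging [8, 16]. Our treatment of bias, by averaging a derivative along a path, is the idea behind the van Trees inequality [5].

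### 1.3. Organization of the paper

Section 2 describes the algorithm, proves its convergence, derives the equivalences between integration and approximation, and discusses sharpness. Section 3 treats examples. Three lemmas are proved in the Appendix. The algorithm is a tool for proofs: its constants are large, and we report no numerical experiments.

*Extra notations.*

- $\|\cdot\|$ is the $L_2$-norm and $\operatorname{dist}$ the associated distance. We write $e_Q(h)$ for $e_Q(h(Y))$.
- $X[i\leftarrow x]$ is the vector $X$ with its $i$-th entry replaced by $x$.
- A positive non-increasing sequence $(\varepsilon_M)$ is *regular* if, for some $\alpha\ge0$, $\varepsilon_M\le2^\alpha\varepsilon_{2M}$ for all $M$.

## 2. From an estimator to an approximation

### 2.1. Heuristics

Insert an artificial observation $(y,z)$ into the sample, and let $\psi(y,z)/M$ be the mean effect on $Q$. If $Q$ is unbiased, one expects $\psi(y,z)=z-\ell(y)$ for some function $\ell$. Independence of the nodes gives $\mathbb E\psi(Y,Z)^2\le M\operatorname{Var}Q$. Hence $\ell$ is a control variate hidden in $Q$, and subtracting a multiple of $\psi(y,g(y))$ from a current guess $g(y)$ moves it towards $\ell(y)$.

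There are three obstacles.

1. The observed effect of one insertion can be very noisy, because an interaction between $k$ nodes is counted $k$ times [4]. Averaging over the ways of mixing two samples multiplies this weight by about $2^{-k}$.
2. Nothing controls $Q$ at the false observation $(y,g(y))$. We therefore replace a small proportion of the true outputs by values of $g$, so that (H2) controls such observations too.
3. If $Q$ is biased, $\psi$ need not have the above form. We tilt the replacement probability by a random multiple of the residual. On average, this restores the one identity that the proof needs.

### 2.2. Detailed algorithm

The parameters are $t\in(0,\frac12]$, $\eta\in(0,1)$ and thresholds $\lambda_n\in(0,\infty]$. Start from $f_0=0$ and $A_0=\mathbb R^d\times\mathbb R$. Each step uses fresh random draws.

**(Step n)-i)** Set $A_n:=A_{n-1}\cap\{(y,z):|f_{n-1}(y)-z|\le\lambda_n\}$. Draw $s$ uniformly in $[-1,1]$ and put
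$$p_s(y,z):=\frac t4\Big(3+s\,\frac{f_{n-1}(y)-z}{\lambda_n}\Big)\mathbf 1_{A_n}(y,z).$$

**(Step n)-ii)** Generate two independent samples of $M$ observations, as for $Q$. Independently for each observation $(y,z)$, replace $z$ by $f_{n-1}(y)$ with probability $p_s(y,z)$. Call the results $(X_i^0)_{i\le M}$ and $(X_i^1)_{i\le M}$. For $a\in\{0,1\}^M$, write $X^a:=(X_i^{a_i})_{i\le M}$.

**(Step n)-iii)** Draw $a^1,\dots,a^{4M}$ independently and uniformly in $\{0,1\}^M$, and set
$$\hat q_i(x):=\frac1{4M}\sum_{k=1}^{4M}\Big(Q(X^{a^k}[i\leftarrow x])-Q(X^{a^k})\Big),\qquad \hat\psi(y,z):=\sum_{i=1}^M\rho_i(y)\hat q_i(y,z). \tag{2.1}$$

**(Step n)-iv)** Define $f_n(y):=f_{n-1}(y)-\eta\,\hat\psi(y,f_{n-1}(y))$.

Once the samples are stored, one value of $f_n$ requires $O(nM^2)$ calls to $Q$.

### 2.3. Convergence results

We begin with two lemmas, valid for arbitrary densities $\rho_i$ and proved in the Appendix. Let $P$ be a law on $\mathbb R^d\times\mathbb R$ with first marginal $\mu$. Let $X$ have independent entries with laws $\rho_iP$, and suppose that $Q(X)$ is square integrable. Define
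$$q_i(x):=\mathbb EQ(X[i\leftarrow x])-\mathbb EQ(X),\qquad\psi(y,z):=\sum_{i=1}^M\rho_i(y)q_i(y,z). \tag{2.2}$$

**Lemma 2.1.** *If (2.1) is computed from two independent copies of $X$, then $\mathbb E\hat\psi(x)=\psi(x)$ for $P$-almost every $x$. With the convention $0/0=0$,*
$$\int\frac{\psi^2}{\bar\rho}\,dP\le M\operatorname{Var}Q(X),\qquad\mathbb E\int\frac{\hat\psi^2}{\bar\rho}\,dP\le2M\operatorname{Var}Q(X).$$

Next fix a function $g$, a set $A\subset\mathbb R^d\times\mathbb R$, and a function $b$ with $|b|\le1$ on $A$. For $s\in[-1,1]$, let $Z_s$ equal $g(Y)$ with conditional probability $\frac t4(3+sb(Y,Z))\mathbf 1_A(Y,Z)$, and $Z$ otherwise. Let $P_s$ be the law of $(Y,Z_s)$. Write $\psi_s$ for the function (2.2) associated with $P_s$, and $m(s)$ for the mean of $Q$ applied to $Z_s$. On $A$ the replacement probability lies in $[t/2,t]$, so that for every $\chi\ge0$,
$$\int\chi\,dP_s\ge(1-t)\,\mathbb E\chi(Y,Z)+\frac t2\,\mathbb E\big[\mathbf 1_A\,\chi(Y,g(Y))\big]. \tag{2.3}$$
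Inside expectations, $\mathbf 1_A$ and $b$ are always evaluated at $(Y,Z)$.

**Lemma 2.2.** *If $Q$ applied to $Z_0$ is square integrable, then $m$ is a polynomial and*
$$m'(s)=\frac t4\,\mathbb E\Big[\mathbf 1_A\,b\,\big(\psi_s(Y,g(Y))-\psi_s(Y,Z)\big)\Big].$$

We now analyse step $n$ conditionally on the previous steps. The pair $(Y,Z)$ is independent of the algorithm. Put
$$g:=f_{n-1},\quad A:=A_n,\quad\lambda:=\lambda_n,\quad u:=g(Y)-Z,\quad R:=\mathbb E[\mathbf 1_Au^2],$$
and define $Z_s$ with $b=u/\lambda$.

**Proposition 2.1 (One step).** *Assume (H1), $R<\infty$, and $e_Q(Z_s)\le w$ for all $s\in[-1,1]$. If $\lambda<\infty$, then*
$$\mathbb E\big[\mathbf 1_A(f_n(Y)-Z)^2\big]\le(1-\eta)R+\eta w^2\Big(\frac1{1-t}+\frac{4\eta}t\Big)+\frac{8\eta\lambda w}{t\sqrt M}. \tag{2.4}$$
*If $\lambda=\infty$ and $Q$ is unbiased, (2.4) holds without its last term.*

*Proof.* Lemma 2.1 and (2.3) give, for each $s$,
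$$\mathbb E\big[\mathbf 1_A\psi_s(Y,Z)^2\big]\le\frac{w^2}{1-t},\qquad\mathbb E\big[\mathbf 1_A\hat\psi(Y,g(Y))^2\,\big|\,s\big]\le\frac{4w^2}t. \tag{2.5}$$
They also show that, almost surely on $A$, the conditional mean of $\hat\psi(Y,g(Y))$ given $(s,Y,Z)$ is $\psi_s(Y,g(Y))$. Let
$$J:=\mathbb E\big[\mathbf 1_Au\,(\psi_s(Y,g(Y))-\psi_s(Y,Z))\big],$$
where the expectation includes $s$. Expanding the square of $u-\eta\hat\psi(Y,g(Y))$, we bound the left side of (2.4) by
$$R-2\eta J-2\eta\,\mathbb E[\mathbf 1_Au\,\psi_s(Y,Z)]+\frac{4\eta^2w^2}t\le(1+\eta)R-2\eta J+\frac{\eta w^2}{1-t}+\frac{4\eta^2w^2}t. \tag{2.6}$$
It remains to bound $J$ from below. For any admissible $b$, the map $s\mapsto\mathbb EZ_s$ is affine with slope $\frac t4\mathbb E[\mathbf 1_Abu]$.

Suppose $\lambda<\infty$. Since $|m(s)-\mathbb EZ_s|\le w/\sqrt M$, averaging Lemma 2.2 over $s$ gives
$$\frac t{4\lambda}J=\frac{m(1)-m(-1)}2\ge\frac t{4\lambda}R-\frac w{\sqrt M}.$$
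Substitution in (2.6) proves (2.4).

Suppose $\lambda=\infty$ and $Q$ is unbiased. The algorithm then uses $P_0$ whatever the value of $s$. Apply Lemma 2.2 at $s=0$ with an arbitrary $b$ bounded by $1$. Since $m(s)=\mathbb EZ_s$ and $P_0$ does not depend on $b$, we obtain
$$\psi_0(Y,g(Y))-\psi_0(Y,Z)=u\quad\text{almost surely on }A.$$
Hence $J=R$, and (2.6) concludes the proof. □

For $\delta\in(0,1]$, choose
$$\theta:=\frac\delta5,\quad t:=\frac{\theta^2}{L^2},\quad\eta:=\frac{\theta t}{16},\quad\gamma:=\eta(1-\theta-\theta^2),\quad C_1:=\frac{85L^4}{\theta^5}. \tag{2.7}$$
Then $\gamma\ge0.76\,\eta\ge\delta^3/(3000L^2)$. Set $\mathcal E_n:=\mathbb E[\mathbf 1_{A_n}(f_n(Y)-Z)^2]$, the expectation now being over all the randomness.

**Theorem 2.1 (Error propagation).** *Assume (H1) and (H2), and choose the parameters (2.7). If $\lambda_n<\infty$, then*
$$\mathcal E_n\le(1-\gamma)\mathcal E_{n-1}+\gamma\Big((1+\delta)v^2+C_1\frac{\lambda_n^2}M\Big),\qquad\mathbb P\big((Y,Z)\in A_{n-1}\setminus A_n\big)\le\frac{\mathcal E_{n-1}}{\lambda_n^2}. \tag{2.8}$$
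*If $\lambda_n=\infty$ and $Q$ is unbiased, then $A_n=A_{n-1}$ and the first inequality holds without the term $C_1\lambda_n^2/M$. The estimator, and with it $M$ and $v$, may change from step to step.*

*Proof.* Since $\|Z_s-Z\|^2\le tR$, (H2) allows us to take $w=v+\theta\sqrt R$ in Proposition 2.1. We have
$$w^2\le\frac{v^2}{1-\theta}+\theta R,\qquad\frac{8\lambda w}{t\sqrt M}\le\frac\theta4w^2+\frac{64\lambda^2}{\theta t^2M},\qquad\frac1{1-t}+\frac{4\eta}t+\frac\theta4\le1+\theta.$$
The right side of (2.4) is therefore at most
$$(1-\gamma)R+\gamma\Big(\frac{1+\theta}{(1-\theta)(1-\theta-\theta^2)}\,v^2+C_1\frac{\lambda^2}M\Big),$$
where the last term is absent in the unbiased case. The coefficient of $v^2$ is a power series in $\theta$ with non-negative coefficients, hence convex. It equals $1$ at $0$ and is less than $2$ at $1/5$, so it is at most $1+5\theta=1+\delta$.

Taking expectations and using $\mathbb ER\le\mathcal E_{n-1}$ gives the first inequality. The second is Markov's inequality. □

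Iterating the unbiased case gives (1.2).

**Corollary 2.1 (Unbiased estimators).** *Under (H1) and (H2), if $Q$ is unbiased, the choice $\lambda_n\equiv\infty$ yields*
$$\mathbb E\big[(f_n(Y)-Z)^2\big]\le(1+\delta)v^2+(1-\gamma)^n\|Z\|^2.$$

**Corollary 2.2 (Arbitrary estimators).** *Assume (H1) and (H2), and let $\varrho>0$ be an upper bound on $\|Z\|$. There are thresholds, depending only on $(M,v,L,\varrho,\delta)$, for which*
$$\mathcal E_n\le(1+3\delta)v^2+\Big(1-\frac\gamma2\Big)^n\varrho^2,\qquad\mathbb P\big((Y,Z)\notin A_n\big)\le\frac{2C_1}\delta\,\frac nM.$$

*Proof.* Define $\beta_0:=\varrho^2$ and
$$\beta_n:=\big(1-\gamma(1-\delta/2)\big)\beta_{n-1}+\gamma(1+\delta)v^2,\qquad\lambda_n^2:=\frac{\delta M\beta_{n-1}}{2C_1}.$$
By induction, (2.8) gives $\mathcal E_n\le\beta_n$, and each step removes probability at most $2C_1/(\delta M)$. Finally, $(1+\delta)/(1-\delta/2)\le1+3\delta$. □

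**Remark 2.1 (Arbitrary densities).** Hypothesis (H1) was used only to deduce (2.5) from Lemma 2.1. Without it, fix $D\ge1$ and start from $A_0=\{\bar\rho\le D\}\times\mathbb R$, whose complement has probability at most $1/D$. Then (2.5) holds whenever $\sqrt D\,e_Q(Z_s)\le w$. Thus Theorem 2.1 remains true with $(v,L)$ replaced by $(\sqrt Dv,\sqrt DL)$.

### 2.4. Application to integration

With a single estimator, reaching the accuracy $v$ takes a logarithmic number of steps. As in SALT, this logarithm disappears when the simulation effort grows geometrically.

**Theorem 2.2 (Equivalence of rates).** *Let $\mu$ be atomless, let $F$ be any non-empty bounded subset of $L_2(\mu)$, and let $(\varepsilon_M)$ be regular. The following statements are equivalent.*

*(a) There are a constant $C$ and, for each $M$, an unbiased estimator $Q_M$ with $M$ i.i.d. nodes such that, for all $f\in L_2(\mu)$,*
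$$\Big(\mathbb E\big[(Q_M-\mathbb Ef(Y))^2\big]\Big)^{1/2}\le\frac C{\sqrt M}\big(\varepsilon_M+\operatorname{dist}(f,F)\big).$$

*(b) There are a constant $C'$ and, for each $M$, an approximation $\hat f_M$ computed from $M$ i.i.d. nodes such that, for all $f\in L_2(\mu)$,*
$$\big(\mathbb E\|\hat f_M-f\|^2\big)^{1/2}\le C'\big(\varepsilon_M+\operatorname{dist}(f,F)\big).$$

*Proof.* The implication (b)⇒(a) is the classical one. Use $\lfloor M/2\rfloor$ nodes to compute the approximation (take $0$ if $M=1$), and apply (1.1) to the other nodes.

Assume (a), with $C\ge1$. By Lemma A.1, $Q_M$ is $(v_M,C)$-stable at every $f$, where $v_M:=C(\varepsilon_M+\operatorname{dist}(f,F))$. Take $\delta=1$, and let $K$ be such that $(1-\gamma)^K\le2^{-2\alpha-1}$. Perform $K$ steps with each of $Q_1,Q_2,Q_4,\dots$ in turn.

Let $x_jv_{2^j}^2$ be the mean square error after the steps using $Q_{2^j}$. Since $v_M\le2^\alpha v_{2M}$, Theorem 2.1 gives
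$$x_0\le2+\|f\|^2/v_1^2,\qquad x_j\le2+x_{j-1}/2.$$
Because $F$ is bounded, $x_j$ is bounded uniformly in $j$ and $f$. At most $4K2^j$ nodes have been used. Given a budget $M$, take the largest $j$ with $4K2^j\le M$, or return $0$ if there is none. Regularity gives (b). □

For bounded outputs, the hypotheses of stability and unbiasedness can both be replaced by a small enlargement of the model. Let $\mathcal P$ be any family of laws of $(Y,Z)$ with $Y\sim\mu$ and $|Z|\le1$. For procedures using $M$ i.i.d. observations, possibly randomized, define
$$V_M(\mathcal P):=\inf_Q\sup_{\mathcal P}e_Q(Z)^2,\qquad R_M(\mathcal P):=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\big[(\hat f(Y)-Z)^2\big].$$
Let $\mathcal P^\tau$ consist of the laws obtained from a member of $\mathcal P$ by replacing $Z$, with conditional probability at most $\tau$, by some $g(Y)\in[-1,1]$.

**Theorem 2.3 (Minimax variance and prediction risk).** *For $\tau,\delta\in(0,\frac12]$, there is an integer $C$, depending only on $\tau$ and $\delta$, such that for all $\mu$, all $\mathcal P$ as above and all $M\ge C$,*
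$$R_{CM}(\mathcal P)-\delta\le V_M(\mathcal P^\tau)\le\frac{R_{\lfloor\delta M\rfloor}(\mathcal P^\tau)}{1-\delta}.$$

*Proof.* The upper bound is (1.1), with $\lfloor\delta M\rfloor$ observations reserved for $\hat f$.

For the lower bound, the sample mean has normalized error at most $1$. We can therefore choose $Q$ with
$$w^2:=\sup_{\mathcal P^\tau}e_Q^2\le\min\big(V_M(\mathcal P^\tau)+\delta/4,\,1\big).$$
Run the algorithm with $t=\min(\tau,\delta/16)$, $\eta=\delta t/32$ and $\lambda_n=2$. Truncate $f_n$ to $[-1,1]$ after each step, which does not increase the error.

For a law in $\mathcal P$, every $A_n$ has full probability and every $P_s$ belongs to $\mathcal P^\tau$. Since $1/(1-t)+4\eta/t\le1+\delta/4$, iterating (2.4) gives
$$\mathcal E_n\le(1-\eta)^n+V_M(\mathcal P^\tau)+\frac\delta2+\frac{16}{t\sqrt M}.$$
The first and last terms are at most $\delta/4$ once $n$ and $M$ exceed constants depending on $(\tau,\delta)$. □

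The leading constants in this theorem are $1$. For instance, if $O(M)$ observations are too few to predict $Z$ over $\mathcal P$ with risk below $\sup_{\mathcal P}\operatorname{Var}Z$, then no estimator improves appreciably on the sample mean over $\mathcal P^\tau$, for small $\tau$.

### 2.5. Sharpness

In the following examples $\mu$ is uniform on $[-1,1]$, which is divided into an even number $K\ge4$ of equal cells. All the estimators are linear.

*The coefficient of $v^2$ cannot be less than $1$.* Let $Z$ be independent of $Y$. The sample mean is $(v,1)$-stable with $v^2=\operatorname{Var}Z$, and every predictor has risk at least $v^2$.

*Stability is needed, and the order $L^{-2}$ of $\gamma$ is optimal.* Take two i.i.d. nodes and
$$Q=\frac K2(Z_1+Z_2)\,\mathbf 1\{Y_1\text{ and }-Y_2\text{ lie in the same cell}\}.$$
This estimator is unbiased, is exact on odd functions that are constant on the cells, and satisfies $e_Q(h)^2\le2K\|h\|^2$. It is therefore $(0,L)$-stable at each such function, with $L^2=2K$.

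Let $f$ be one of them, supported on two opposite cells. The $4n$ i.i.d. nodes available in $n$ steps all miss these cells with probability $(1-4/L^2)^{4n}$, and then $f$ and $-f$ give the same data. For one of these two functions, any algorithm has mean square error at least $(1-4/L^2)^{4n}\|f\|^2$. Letting $K\to\infty$ shows that zero variance alone implies nothing.

*Independence cannot simply be dropped.* The antithetic estimator, with nodes $\pm Y_1,\dots,\pm Y_{M/2}$, is unbiased and $(0,\sqrt2)$-stable at every odd function. The functions just considered cannot be approximated from a number of uniform nodes that is independent of $K$.

*Biased estimators need an exceptional event.* Let $I=[-1/M,1/M]$ and $Q=\frac1M\sum_iZ_i\mathbf 1\{Y_i\notin I\}$. Then
$$e_Q(h)^2\le\|h\mathbf 1_{I^c}\|^2+M\mu(I)\|h\mathbf 1_I\|^2=\|h\|^2.$$
So $Q$ is $(0,1)$-stable at every odd function supported in $I$. Such a function can carry independent random signs on arbitrarily many pairs of small cells, and then cannot be predicted on $I$. An exceptional probability of order $1/M$ is thus unavoidable.

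## 3. Examples of bases and nodes

### 3.1. Uniformly bounded bases

Let $\mu$ be atomless and let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $L_2(\mu)$ with $\phi_k^2\le B$. Chebyshev and trigonometric bases are examples. For a positive non-increasing sequence $(\sigma_k)$, set
$$F:=\Big\{\sum_k\alpha_k\phi_k:\ \sum_k\alpha_k^2/\sigma_k^2\le1\Big\}.$$

**Theorem 3.1.** *For each $L\ge1$ there are $c>0$ and an integer $C$, depending only on $(B,L)$, with the following property. If an estimator with $M\ge C$ independent nodes, of arbitrary densities, satisfies*
$$e_Q(h)\le v+L\operatorname{dist}(h,F)\quad\text{for all }h\in L_2(\mu), \tag{3.1}$$
*then $v\ge c\,\sigma_{CM}$. Conversely, if $(\sigma_k)$ is regular, SALT used as a control variate satisfies (3.1) with $v=O(\sigma_M)$ and $L=O(1)$.*

*Proof.* Use Remark 2.1 with $D=28B$ and $\delta=1$, and let $\gamma$, $C_1$ be the resulting constants. Fix $n$ and $c>0$ such that
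$$64\big((1-\gamma)^n+2Dc^2\big)\le\frac1{28B}.$$
Put $N=4nM$ and $\varrho=\sigma_N$, and suppose that $v\le c\varrho$.

Every $f\in\operatorname{span}(\phi_1,\dots,\phi_N)$ with $\|f\|\le\varrho$ belongs to $F$. By Lemma A.1, $Q$ is $(v,L)$-stable at such an $f$. With $\lambda_j=\varrho M^{1/4}$, Theorem 2.1 gives
$$\mathcal E_j\le\big((1-\gamma)^j+2Dc^2+C_1M^{-1/2}\big)\varrho^2.$$
Apply Markov's inequality on $A_n$, and add the probability of its complement. We obtain
$$\mathbb P\big(|f_n(Y)-f(Y)|>\varrho/8\big)\le\frac1{14B}+O(M^{-1/2}), \tag{3.2}$$
with an implied constant depending only on $(B,L)$.

Now take $f=\frac{\varrho}{2\sqrt N}\sum_{k\le N}\xi_k\phi_k$, with independent standard Gaussian $\xi_k$. Chebyshev's inequality gives $\mathbb P(\|f\|>\varrho)\le2/(9N)$, so (3.2) also holds for this random function.

Condition on all the draws of the algorithm and on the $2nM=N/2$ observed values. The vector $\xi$ is then Gaussian, and its covariance is an orthogonal projection of rank at least $N/2$. The conditional variance of $f(y)$ is thus $\varrho^2\kappa(y)/4$, where $0\le\kappa\le B$ and $\int\kappa\,d\mu\ge1/2$. Hence $\mu(\kappa\ge1/4)\ge1/(4B)$, and
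$$\mathbb P\big(|f_n(Y)-f(Y)|>\varrho/8\big)\ge\frac{\mathbb P(|\xi_1|>1/2)}{4B}\ge\frac1{7B}.$$
This contradicts (3.2) for large $M$, which proves the lower bound.

The upper bound is known [6, 10]. Use $2^j$ basis functions and $\lceil2^{2\alpha+1}B2^j\rceil$ simulations at step $j$ of SALT. By [6, Theorem 2.1], its mean square errors $E_j$ satisfy
$$E_j\le\big(\sigma_{2^j}+\operatorname{dist}(h,F)\big)^2+2^{-2\alpha-1}E_{j-1}.$$
As in the proof of Theorem 2.2, this gives statement (b) with $\varepsilon_M=\sigma_M$, and hence statement (a). □

### 3.2. Mixed smoothness

Let $\mu$ be uniform on the $d$-dimensional torus, and let $F$ be the unit ball of the $L_2$-Sobolev space of dominating mixed smoothness $r\in\mathbb N$. The real trigonometric basis has $B=2$, and $\sigma_k\asymp k^{-r}(\log k)^{r(d-1)}$ [10, Example 1]. By Theorem 3.1, the best guarantee $v/\sqrt M$ in (3.1), for independent nodes and a sufficiently large fixed $L$, has exact order
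$$M^{-r-1/2}(\log M)^{r(d-1)}.$$
The randomized Frolov rule, whose nodes are dependent, has error $O(M^{-r-1/2})$ on $F$ (see [18] and [10, Example 5]). For $d\ge2$, no stable combination of stratification, non-adaptive importance sampling, reweighting and nonlinear post-processing of independent nodes closes this gap. We do not determine here whether unstable estimators can reduce it.

### 3.3. Sequentially drawn nodes

Independence can be relaxed if the nodes keep bounded conditional densities, as in adaptive importance sampling with bounded proposals. Stability and unbiasedness are defined for such methods exactly as before.

**Proposition 3.1.** *Suppose a method draws $M$ nodes successively, and each has conditional density with respect to $\mu$ at most an integer $D$, given the earlier nodes and outputs. If the method is $(v,L)$-stable at $Z$, there is an estimator with $(2D+1)M$ i.i.d. nodes that is $(v',L')$-stable at $Z$, where*
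$$v'=\sqrt{2D+1}\,\big(v+e^{-M/8}\|Z\|\big),\qquad L'=\sqrt{2D+1}\,(L+1).$$
*It is unbiased if the method is.*

*Proof.* Simulate the method by rejection sampling from i.i.d. observations. Given the past, each trial is accepted with probability $1/D$, and an accepted observation has the required law. The acceptance indicators are therefore i.i.d. and independent of the accepted sequence.

By Chernoff's bound, $2DM$ trials give fewer than $M$ acceptances with probability at most $e^{-M/4}$. In that case, return the mean of $M$ further outputs. This preserves unbiasedness and adds at most $e^{-M/4}\|Z'\|^2/M$ to the mean square error on $Z'$. It remains to use $\|Z'\|\le\|Z\|+\|Z'-Z\|$ and to average out the auxiliary randomness. □

Corollaries 2.1 and 2.2 therefore apply to these methods, with $(v',L')$ in place of $(v,L)$.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 2.1.** Each $X^a$ has the law of $X$. Hence $\mathbb E\hat q_i(x)=q_i(x)$ for $\rho_iP$-almost every $x$, which proves the first claim.

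Write the Hoeffding decomposition $Q(X)=\sum_{S\subset\{1,\dots,M\}}Q_S(X_S)$, where $Q_S$ has mean zero in each of its variables. With $W_S:=\mathbb EQ_S^2$, we have $\operatorname{Var}Q(X)=\sum_{S\ne\emptyset}W_S$ and $q_i=Q_{\{i\}}$. By the Cauchy–Schwarz inequality,
$$\psi^2\le M\bar\rho\sum_i\rho_iq_i^2,\qquad\hat\psi^2\le M\bar\rho\sum_i\rho_i\hat q_i^2. \tag{A.1}$$
The bound on $\psi$ follows.

Let $X_i^*\sim\rho_iP$ be independent of everything else, and put
$$\Delta_i^a:=Q(X^a[i\leftarrow X_i^*])-Q(X^a)=\sum_{S\ni i}\Big(Q_S(X_i^*,X^a_{S\setminus\{i\}})-Q_S(X^a_S)\Big).$$
Two terms involving different sets of the independent variables $X_j^0,X_j^1,X_i^*$ are orthogonal: integrate a variable that appears in only one of them. Thus $\mathbb E(\Delta_i^a)^2=2\sum_{S\ni i}W_S$.

Let $\bar\Delta_i$ be the average of $\Delta_i^a$ over all $a\in\{0,1\}^M$. For a given $S$, the first term becomes an average of $2^{|S|-1}$ orthogonal variables, and the second an average of $2^{|S|}$ others. Consequently $\mathbb E\bar\Delta_i^2=3\sum_{S\ni i}2^{-|S|}W_S$.

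Conditionally on the observations, $\hat q_i(X_i^*)$ is an average of $4M$ independent variables with mean $\bar\Delta_i$. Therefore
$$\sum_i\mathbb E\hat q_i(X_i^*)^2\le\sum_{S\ne\emptyset}\Big(3|S|2^{-|S|}+\frac{2|S|}{4M}\Big)W_S\le2\operatorname{Var}Q(X),$$
since $k2^{-k}\le1/2$ for integers $k\ge1$ and $|S|\le M$. Combine this with (A.1). □

**Proof of Lemma 2.2.** We have $P_s=P_0+s\nu$, where the signed measure $\nu$ is given by
$$\int\chi\,d\nu=\frac t4\,\mathbb E\big[\mathbf 1_A\,b\,(\chi(Y,g(Y))-\chi(Y,Z))\big].$$
By (2.3), $|\nu|\le P_s$ for every $s$. In particular $P_s\le2P_0$, and all the integrals below converge absolutely.

Thus $m(s)=\int Q\,d\bigotimes_i(\rho_iP_s)$ is a polynomial. Differentiating one factor at a time gives
$$m'(s)=\sum_i\int\big(q_i+m(s)\big)\rho_i\,d\nu,$$
where $q_i$ is computed under $P_s$. Since $\rho_i$ depends only on $y$, we have $\int\rho_i\,d\nu=0$. Hence $m'(s)=\int\psi_s\,d\nu$. □

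**Lemma A.1.** *Let $\mu$ be atomless, let $Z=f(Y)$, and let the densities $\rho_i$ be arbitrary. If $e_Q(h)\le v+L\|h-f\|$ for all $h\in L_2(\mu)$, then (H2) holds. If in addition $Q$ is unbiased on all such $h$, it is unbiased on all perturbations.*

*Proof.* Write the perturbation as $Z'=H(Y,U)$. Attach an independent uniform variable $U_T$ to each dyadic cube $T$ of side $2^{-j}$, and define the random function $h_j(y):=H(y,U_T)$ for $y\in T$. Then
$$\mathbb E\|h_j-f\|^2=\|Z'-Z\|^2,\qquad\mathbb E\int h_j\,d\mu=\mathbb EZ',\qquad\operatorname{Var}\int h_j\,d\mu\le\|Z'\|^2\max_T\mu(T).$$
The last bound tends to $0$ because $\mu$ is atomless.

Let $Q_j$ and $Q'$ be the values of the estimator applied to $h_j$ and to $Z'$. Let $G_j$ be the event that the nodes lie in distinct cubes. These events increase to an event of probability one, and $Q_j$ and $Q'$ have the same distribution on $G_j$. Conditioning on $h_j$ and using Minkowski's inequality, we get
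$$\|(Q'-\mathbb EZ')\mathbf 1_{G_j}\|\le\|Q_j-\mathbb EZ'\|\le\frac{v+L\|Z'-Z\|}{\sqrt M}+o(1).$$
Monotone convergence gives (H2).

In the unbiased case, $\mathbb EQ_j=\mathbb EZ'$. The variables $Q_j$ and $Q'$ are bounded in $L_2$, so their expectations on $G_j^c$ tend to $0$. Hence $\mathbb EQ'=\mathbb EZ'$. □

## References

[1] N.S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015) 502–516 (Russian original, 1959).

[2] E. Bandoni, C. Robert, J. Stoehr, Rate-optimal randomised kernel quadrature, arXiv:2605.18134 (2026).

[3] J. Blanchet, H. Chen, Y. Lu, L. Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, Advances in Neural Information Processing Systems 36 (2023).

[4] B. Efron, C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981) 586–596.

[5] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

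[6] E. Gobet, K. Surana, A new sequential algorithm for $L_2$-approximation and application to Monte-Carlo integration, preprint.

[7] J. Hájek, Asymptotic normality of simple linear rank statistics under alternatives, Ann. Math. Statist. 39 (1968) 325–346.

[8] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[9] C.A.J. Klaassen, Consistent estimation of the influence function of locally asymptotically linear estimators, Ann. Statist. 15 (1987) 1548–1562.

[10] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019) 385–403; arXiv:1705.04567.

[11] D. Krieg, M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066 (2026).

[12] W. Mou, M.J. Wainwright, P.L. Bartlett, Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency, arXiv:2209.13075 (2022).

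[13] C.J. Oates, M. Girolami, N. Chopin, Control functionals for Monte Carlo integration, J. R. Stat. Soc. Ser. B 79 (2017) 695–718.

[14] F. Portier, J. Segers, Monte Carlo integration with a growing number of control variates, J. Appl. Probab. 56 (2019) 1168–1186.

[15] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

[16] J.A. Soloff, R.F. Barber, R. Willett, Bagging provides assumption-free stability, J. Mach. Learn. Res. 25 (2024).

[17] M. Sonnleitner, M. Ullrich, On the power of iid information for linear approximation, arXiv:2310.12740 (2023).

[18] M. Ullrich, A Monte Carlo method for integration of multivariate smooth functions, SIAM J. Numer. Anal. 55 (2017) 1188–1200.

[19] A. Zhang, L.D. Brown, T.T. Cai, Semi-supervised inference: general theory and estimation of means, Ann. Statist. 47 (2019) 2538–2566.
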